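\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title{An Elementary Analysis of Column Subset Selection\\
for $\ell_p$ Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every real or complex matrix has $k$ columns whose span approximates it, in the
entry-wise $\ell_p$ norm, within a factor $(k+1)^{\max(1/p,\,1-1/p)}$ of the best
rank-$k$ approximation. Dan, Wang, Zhang, Zhou and Ravikumar proved this by
applying the multilinear Riesz--Thorin theorem to three endpoint estimates. We
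give a short, self-contained proof with the same constant for all
$1\le p\le\infty$. It rests on one observation: the cofactors of $k+1$ independent,
identically distributed vectors in dimension $k$ have nonpositive inner products,
even after an odd function is applied to them. We may therefore threshold the
cofactors. Hard thresholding gives the theorem for $p<2$, and soft thresholding
gives it for $p>2$.
\end{abstract}

\section{Introduction}

Replacing a data matrix by one of low rank is a basic way to compress it and to
remove noise. For $A\in\F^{n\times m}$, where $\F$ is $\R$ or $\C$, and an integer
$1\le k\le m$, the smallest achievable error is
\begin{equation}\label{eq:opt}
\OPT=\min_{\rank(X)\le k}\|A-X\|_p .
\end{equation}
Here $\|M\|_p=(\sum_{i,j}|M_{ij}|^p)^{1/p}$ and $\|M\|_\infty=\max_{i,j}|M_{ij}|$.
Small values of $p$ tolerate outliers, while large values ask for uniform accuracy.
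The singular value decomposition solves \eqref{eq:opt} for $p=2$, but for $p=1$ the
problem is NP-hard already at rank one \cite{GV}.

\emph{Column subset selection} (CSS) restricts the search to column spaces taken
from the data. For each choice $A_J$ of $k$ columns of $A$, it solves the
regression problem
\[
\Err(A_J)=\min_{Y\in\F^{k\times m}}\|A-A_JY\|_p ,
\]
and it returns the best of the resulting approximations. Deshpande, Rademacher,
Vempala and Wang \cite{DRVW} showed by volume sampling that its approximation ratio
for $p=2$ is $\sqrt{k+1}$; see \cite{CK,Epperly} for recent treatments of that
case. Chierichetti et al.\ \cite{CGKLPW} proved the bound $k+1$ for every $p$. Dan,
Wang, Zhang, Zhou and Ravikumar \cite{DWZZR} then obtained
\[
c_{p,k}=\begin{cases}(k+1)^{1/p}, & 1\le p\le 2,\\
(k+1)^{1-1/p}, & 2\le p\le\infty,\end{cases}
\]
and showed that this is optimal for $p\ge2$. Mahankali and Woodruff \cite{MW} and
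Woodruff and Yasuda \cite{WY} later reached smaller ratios by selecting more than
$k$ columns. For exactly $k$ columns and general $p$, the only earlier proof of the
bound $c_{p,k}$ that we know is the one in \cite{DWZZR}, which relies on complex
interpolation.

\subsection{Our Results}

We give an elementary proof of the main theorem of \cite{DWZZR}.

\begin{theorem}[Upper bound]\label{thm:main}
Let $A\in\F^{n\times m}$, $1\le k\le m$ and $1\le p\le\infty$. Some choice $A_J$ of
$k$ columns satisfies $\Err(A_J)\le c_{p,k}\cdot\OPT$. Hence CSS has approximation
ratio at most $c_{p,k}$.
\end{theorem}

The proof uses basic determinant identities, one second-moment computation and two
elementary integrals. All of it is in Section~\ref{sec:upper}. For completeness,
Section~\ref{sec:lower} also gives a short proof of the lower bound of
\cite{DWZZR}. The construction there takes $k+1$ to be a power of two, and this
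restriction is not needed.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $k\ge1$ and $1\le p\le\infty$, the worst-case approximation ratio of CSS
is at least $(k+1)^{1-1/p}$.
\end{theorem}

\subsection{Our Techniques}

\noindent\textbf{Notations:}
Let $[m]=\{1,\dots,m\}$ and $r_+=\max(r,0)$. If $M$ is a matrix or a row vector,
then $M_i$ is its $i$-th column, and $M_J=(M_{j_1},\dots,M_{j_k})$ for a tuple
$J=(j_1,\dots,j_k)$. Tuples are ordered and may have repeated entries. A function
$\phi:\F\to\F$ is \emph{odd} if $\phi(-x)=-\phi(x)$. All random variables in this
paper take finitely many values, so expectations are finite sums.

\medskip
\noindent\textbf{Analysis in Previous Work:}
Given an optimal factorization $UV$, Dan et al.\ \cite{DWZZR} approximate $A$ by
$A_JV_J^{-1}V$ and average over $J$ with weights $|\det V_J|^p$. Schur's determinant
formula then reduces the theorem to an inequality between minors. We keep this
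reduction, which is due to them, and replace the proof of the inequality, which is
the hard part. Their proof extends the Laplace expansion to a bilinear map on
complex vectors and arbitrary alternating arrays. It estimates this map separately
for $p=1,2,\infty$ and then invokes the multilinear Riesz--Thorin theorem.

\medskip
\noindent\textbf{Random Cofactors:}
After the columns are rescaled, the inequality between minors becomes a bound on
the $p$-th moment of a sum of $k+1$ cofactors of i.i.d.\ vectors. Fix all but two of
these vectors. The two corresponding cofactors are then independent, and one is
distributed as the negative of the other. The cross terms in the second moment are
therefore nonpositive. This is a probabilistic form of the cancellation found for
$p=2$ in \cite{DWZZR}. Our point is that it persists when any odd function is
applied to the cofactors, and that this fact alone yields every $p$.

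\medskip
\noindent\textbf{Thresholding:}
We apply the second-moment bound to the cofactors thresholded at a level $\tau$,
and integrate over $\tau$. This device is classical. It goes back to Marcinkiewicz
and underlies the real method of interpolation \cite{BL,LS}. It has also been used
to extend the moment inequality of von Bahr and Esseen \cite{vBE} to pairwise
independent variables \cite{CBS,Pinelis}; for symmetric variables and $p<2$, the
argument in \cite{Pinelis} loses a factor $2/(2-p)$. We avoid any loss by keeping
the same truncated square on both sides of the inequality, so that the constant
produced by the integral cancels. No result from these works is assumed below.

\section{Analysis of Approximation Ratio}\label{sec:upper}

We state two lemmas, deduce Theorem~\ref{thm:main} from them, and then prove them.
The first is the second-moment bound, and the second converts it to a $p$-th moment
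bound.

\begin{lemma}\label{lem:cofactors}
Let $P_0,\dots,P_k$ be i.i.d.\ random vectors in $\F^k$, with cofactors
\[
Z_t=(-1)^t\det(P_0,\dots,P_{t-1},P_{t+1},\dots,P_k),\qquad 0\le t\le k .
\]
Then
\begin{equation}\label{eq:odd}
\E\Big|\sum_t\phi(Z_t)\Big|^2\le\sum_t\E|\phi(Z_t)|^2
\qquad\text{for every odd }\phi:\F\to\F .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:moments}
If $\F$-valued random variables $Z_0,\dots,Z_k$ satisfy \eqref{eq:odd}, then for
$1\le p<\infty$,
\[
\E\Big|\sum_t Z_t\Big|^p\le\max\big(1,(k+1)^{p-2}\big)\sum_t\E|Z_t|^p .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write an optimal solution of \eqref{eq:opt} as $UV$, where $V\in\F^{k\times m}$ has
rank $k$. (For the rows of $V$, take a basis of any $k$-dimensional space containing
the rows of the solution.) Put $\Delta=A-UV$ and
$\mathcal J=\{J\in[m]^k:\det V_J\ne0\}$. This set is nonempty, and each of its tuples
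has $k$ distinct entries. For $J\in\mathcal J$, the identity $A_J=UV_J+\Delta_J$
gives
\[
A-A_JV_J^{-1}V=\Delta-\Delta_JV_J^{-1}V .
\]
It is thus enough to show that, for every matrix $\Delta$,
\begin{equation}\label{eq:goal}
\min_{J\in\mathcal J}\|\Delta-\Delta_JV_J^{-1}V\|_p\le c_{p,k}\|\Delta\|_p .
\end{equation}
With $\Delta$ and $V$ fixed, the case $p=\infty$ of \eqref{eq:goal} is the limit of
the others, so let $p<\infty$. We claim that every row vector $a\in\F^{1\times m}$
satisfies
\begin{equation}\label{eq:row}
\sum_{J\in\mathcal J}|\det V_J|^p\,\|a-a_JV_J^{-1}V\|_p^p
\le c_{p,k}^p\,\|a\|_p^p\sum_{J\in\mathcal J}|\det V_J|^p .
\end{equation}
Summing \eqref{eq:row} over the rows of $\Delta$ proves \eqref{eq:goal}, because a
minimum is at most a weighted average.

Both sides of \eqref{eq:row} are continuous and homogeneous of degree $p$ in $a$, so
we may assume that $a$ has no zero entry and that $\|a\|_p=1$. Draw indices
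$i_0,\dots,i_k$ independently, each equal to $i$ with probability $|a_i|^p$. Set
$P_t=V_{i_t}/a_{i_t}$, and let $Z_0,\dots,Z_k$ be the cofactors of these vectors.
By Schur's formula,
\[
\det V_J\cdot(a_i-a_JV_J^{-1}V_i)=\det\begin{pmatrix}a_i&a_J\\V_i&V_J\end{pmatrix},
\]
so the left side of \eqref{eq:row} is at most
\[
\sum_{L\in[m]^{k+1}}\left|\det\begin{pmatrix}a_L\\V_L\end{pmatrix}\right|^p
=\E\left|\det\begin{pmatrix}1&\cdots&1\\P_0&\cdots&P_k\end{pmatrix}\right|^p
=\E\Big|\sum_tZ_t\Big|^p .
\]
For the first equality, divide each column by its top entry. The factor extracted
from the term $L$ is exactly the probability that $(i_0,\dots,i_k)=L$. The second
equality is expansion along the first row. The same rescaling of columns gives
\[
\E|Z_t|^p=\sum_{J\in\mathcal J}|\det V_J|^p\qquad\text{for each }t .
\]
Since $(k+1)\max(1,(k+1)^{p-2})=c_{p,k}^p$, Lemmas~\ref{lem:cofactors}
and~\ref{lem:moments} now yield \eqref{eq:row}.
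\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cofactors}]
Fix $s<t$, and let $Q$ list, in order, the $k-1$ vectors other than $P_s$ and $P_t$.
Moving one column to the front of each determinant gives
\[
Z_t=(-1)^{s+t}\det(P_s,Q),\qquad -Z_s=(-1)^{s+t}\det(P_t,Q).
\]
Conditionally on $Q$, the variables $Z_t$ and $-Z_s$ are therefore i.i.d. As $\phi$
is odd,
\[
\E\big[\phi(Z_s)\overline{\phi(Z_t)}\,\big|\,Q\big]
=-\big|\E[\phi(Z_t)\mid Q]\big|^2\le0 .
\]
So every cross term in the expansion of $\E|\sum_t\phi(Z_t)|^2$ is nonpositive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Put $S=\sum_tZ_t$ and $N=k+1$. For $p=2$, take $\phi(x)=x$ in \eqref{eq:odd}. In
the other cases, let $\tau>0$.

\medskip
\noindent\textbf{Case 1: $p<2$.}
Use the hard threshold $\phi(x)=x\,\mathbf 1\{|x|\le\tau\}$, which is odd. We have
\[
\min(|S|,\tau)^2\le\Big|\sum_t\phi(Z_t)\Big|^2+\tau^2\sum_t\mathbf 1\{|Z_t|>\tau\}.
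\]
Indeed, if no $|Z_t|$ exceeds $\tau$, the first term on the right is $|S|^2$, and
otherwise the second is at least $\tau^2$. Taking expectations and applying
\eqref{eq:odd}, we get
\[
\E\min(|S|,\tau)^2\le\sum_t\E\min(|Z_t|,\tau)^2 .
\]
Integrate this against $\tau^{p-3}\,d\tau$. For $r\ge0$,
\[
\int_0^\infty\min(r,\tau)^2\,\tau^{p-3}\,d\tau=\frac{2}{p(2-p)}\,r^p ,
\]
and cancelling the constant leaves $\E|S|^p\le\sum_t\E|Z_t|^p$.

\medskip
\noindent\textbf{Case 2: $p>2$.}
Use the soft threshold $\phi(x)=(|x|-\tau)_+\,x/|x|$, with $\phi(0)=0$. It is odd and
moves each point by at most $\tau$, so
\[
(|S|-N\tau)_+\le\Big|\sum_t\phi(Z_t)\Big| .
\]
Squaring, taking expectations and applying \eqref{eq:odd}, we get
\[
N^2\,\E\big(|S|/N-\tau\big)_+^2\le\sum_t\E\big(|Z_t|-\tau\big)_+^2 .
\]
Integrate against $\tau^{p-3}\,d\tau$ again. For $r\ge0$,
\[
\int_0^\infty(r-\tau)_+^2\,\tau^{p-3}\,d\tau=\frac{2}{p(p-1)(p-2)}\,r^p ,
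\]
and cancelling the constant leaves $N^{2-p}\,\E|S|^p\le\sum_t\E|Z_t|^p$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The example in \cite{DWZZR}, which builds on \cite{DRVW}, is a Hadamard matrix whose
all-ones row is scaled by a small $\eps$. What matters about the other rows is that
their common kernel consists of the constant vectors. Coordinate differences have
this property in every dimension.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=k+1$ and $\eps>0$, and define the $N\times N$ matrix $A$ by
\[
Ax=\big(\eps(x_0+\dots+x_k),\ x_1-x_0,\ \dots,\ x_k-x_0\big)^T .
\]
It is invertible, and setting its first row to zero lowers the rank to $k$. Hence
$0<\OPT\le\eps N^{1/p}$.

Any choice $J$ of $k$ columns omits some column $j$. For every $Y$, column $j$ of
$A-A_JY$ has the form $Ax$ with $x_j=1$. Let $\eta=\|Ax\|_p$. Then
$|x_t-x_0|\le\eta$ for all $t$, and so $|x_t-1|\le2\eta$. The first coordinate of
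$Ax$ now gives $\eta\ge\eps N(1-2\eta)$, that is, $\eta\ge\eps N/(1+2\eps N)$.
Consequently, for every $J$,
\[
\frac{\Err(A_J)}{\OPT}\ge\frac{N^{1-1/p}}{1+2\eps N},
\]
and the right side tends to $(k+1)^{1-1/p}$ as $\eps\to0$.
\end{proof}

\end{document}
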